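# Correlation Robust Influence Maximization with Hidden Node Traits: A Sharp Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence maximization admits a $(1-1/\mathrm e-\epsilon)$ approximation when edges are independent. Chen, Padmanabhan, Lim and Natarajan (2020) showed that it still does when an adversary correlates the edges arbitrarily. We ask whether the guarantee survives when correlations arise only from independent hidden traits of the users, each edge depending on the traits of its endpoints. It does not: unless $\mathrm{NP}=\mathrm{RP}$, the worst-case influence cannot be maximized within a factor $n^{\delta}$ on $n$ nodes, for some $\delta>0$.

We then determine how much the benchmark must be discounted to restore the guarantee. Let $h(p)=p+(1-p)\ln(1-p)$. A randomized greedy algorithm attains $1-1/\mathrm e-\epsilon$ of the optimum of the network in which each edge between two trait-carrying users has its probability $p$ lowered to $h(p)$. If only these edges are discounted, $h$ is optimal at every rational $p\in(0,1)$: any larger value leaves the problem polynomially hard to approximate. If every user carries a trait and every edge is discounted, the exponent $2$ in $h(p)\sim p^2/2$, as $p\to0$, is optimal.

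## 1 Introduction

In a live-edge model of diffusion, each edge $e$ of a directed graph $G=(V,E)$ is live with probability $p_e$. A seed set $\mathcal S$ influences the nodes that it reaches along live edges. Writing $\tilde{\mathbf c}\in\{0,1\}^E$ for the edge states and $R(\tilde{\mathbf c},\mathcal S)$ for the number of influenced nodes, the task is to choose at most $k$ seeds so that $\mathbb E[R(\tilde{\mathbf c},\mathcal S)]$ is large.

The marginals $p_e$ do not determine this expectation. The Independent Cascade (IC) model takes the edges to be independent (Kempe et al., 2003). The correlation robust model takes the worst joint distribution with the given marginals (Chen et al., 2020). Both objectives are submodular, so the greedy algorithm serves for both.

The second model is motivated by latent variables, but its adversary is very strong: it coordinates the whole network with a single random number. Many latent variables belong to individuals, such as how persuasive a user is or how receptive to a product. A decision maker who knows that the correlations have this origin should be able to obtain a less pessimistic guarantee.

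We study how far the results of Chen et al. can be improved in this direction. Users in a given set $H\subseteq V$ carry independent hidden traits. After seeing the seed set, an adversary decides how each edge depends on the traits of its endpoints, subject to the marginals. We call an edge *inner* if both of its endpoints lie in $H$. Our results are governed by the function
$$h(p)=p+(1-p)\ln(1-p)=\sum_{j\ge2}\frac{p^j}{j(j-1)},\qquad h(1)=1 .$$
It satisfies $p^2/2\le h(p)\le p^2$. Replacing $p$ by $h(p)$ raises the failure probability $q=1-p$ to $q(1+\ln(1/q))$.

**Contributions:**

(1) In Section 3 we construct one distribution, the *hyperbolic coupling*, whose influence probabilities are lower bounds for all seed sets and all trait models at once. Its marginals are $h(p_e)$ on inner edges and $p_e$ elsewhere. When there are no inner edges, it is exactly the worst case.

(2) In Section 4.1 we deduce a $(1-1/\mathrm e-\epsilon)$ guarantee against the optimum for these discounted marginals. Our main result is the matching lower bound. For every rational $p\in(0,1)$, if the inner edges are discounted from $p$ to any value above $h(p)$ and the other edges are left alone, then polynomial-factor inapproximability holds unless $\mathrm{NP}=\mathrm{RP}$.

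(3) For $H=V$, we prove the same hardness when small probabilities are discounted to $p^r$, for any fixed $1\le r<2$, and all the others to $h(p)$. In particular, the undiscounted problem is hard, although its objective lies between two objectives that the greedy algorithm handles.

## 2 Related Work and Preliminaries

The closest work is that of Chen et al. (2020). They show that the worst-case influence over all joint distributions is
$$f^{corr}(\mathcal S)=\sum_{t\in V}\,[1-\mathrm{dist}(\mathcal S,t)]^+ ,\tag{1}$$
where edge $e$ has length $1-p_e$, and that greedy selection maximizes it within $1-1/\mathrm e$. The journal version (Chen et al., 2025) adds a study of risk and reduces the pessimism by mixing the worst case with IC. We restrict the adversary instead. Hardness results are known for robustness to the edge *probabilities* (He and Kempe, 2016), whereas our adversary cannot change any marginal. Aral and Dhillon (2018) study how the influence and susceptibility of individual users affect seeding.

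Trait models appear in percolation theory as vertex-based measures (Day et al., 2020) and as coloring models (Lengler et al., 2023). They are special cases of 1-independent percolation (Liggett et al., 1997; Balister and Bollobás, 2012). These papers concern domination by product measures at bounded degree, critical probabilities, and connectivity of particular graphs. To our knowledge, neither the comparison in Theorem 1 nor the approximability of seed selection against this adversary has appeared before.

We borrow several ideas:

- Comparing epidemics by changing one node at a time goes back to Kuulasmaa (1982).
- Killing an edge on a rectangle of trait pairs is the standard extremal construction on paths and trees (Balister and Bollobás, 2012; Csikvári and Nagy, 2012).
- The gap between "all provers agree" and "no two provers agree" is from Feige (1998). We amplify it by the usual expander technique.
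- Attaching many leaves to the output of a hard instance follows Kempe et al. (2003).

### 2.1 Preliminaries

The graph has $n$ nodes and no self-loops, and $q_e=1-p_e$. Fix $H\subseteq V$. A distribution $\theta$ of $\tilde{\mathbf c}$ belongs to $\Theta_H(\mathbf p)$ if it can be generated as follows.

1. Each $v\in H$ draws a trait $\xi_v$ from some probability space, independently of the other nodes. For $v\notin H$, $\xi_v$ is constant.
2. Given the traits, the edges are independent, and $(i,j)$ is dead with probability $D_{ij}(\xi_i,\xi_j)$. Here $D_{ij}$ is any measurable $[0,1]$-valued function with $\mathbb E[D_{ij}(\xi_i,\xi_j)]=q_{ij}$.

**Lemma 1.** *Under any $\theta\in\Theta_H(\mathbf p)$, sets of edges that touch pairwise disjoint sets of nodes have mutually independent states.*

Indeed, such sets are determined by disjoint collections of traits and coin flips. The remaining proofs are in the supplementary material.

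## 3 The Trait Robust Influence Function

Define the *trait robust influence function*
$$f^H_{\mathbf p}(\mathcal S):=\inf_{\theta\in\Theta_H(\mathbf p)}\mathbb E_\theta[R(\tilde{\mathbf c},\mathcal S)].$$
Then $f^{corr}\le f^V_{\mathbf p}\le f^H_{\mathbf p}\le f^{\emptyset}_{\mathbf p}=f^{ic}$, where $f^{ic}$ is the IC influence. The function is nondecreasing in $\mathbf p$, because independently thinning the edges of a trait model gives another trait model.

We bound it from below with one explicit distribution. Let $U_v$ ($v\in H$) and $U_e$ ($e\in E$) be independent and uniform on $(0,1)$. For $e=(i,j)$, put
$$T_e=\begin{cases}U_i(1-U_j), & i\in H,\ j\in H,\\ U_i, & i\in H,\ j\notin H,\\ 1-U_j, & i\notin H,\ j\in H,\\ U_e, & i\notin H,\ j\notin H.\end{cases}$$
In the *hyperbolic coupling* $\theta_{hyp}$, edge $e$ is live if and only if $T_e>q_e$. A user who transmits easily is thus hard to reach. Let $f^{hyp}_{\mathbf p}(\mathcal S)$ be the expected influence under $\theta_{hyp}$.

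An inner edge with $q_e>0$ is dead on the region under a hyperbola, which has area
$$\int_0^1\min(1,q_e/x)\,dx=q_e\bigl(1+\ln(1/q_e)\bigr)=1-h(p_e).\tag{2}$$
Let $\mathbf p^{\downarrow}$ equal $h(p_e)$ on inner edges and $p_e$ on the others. Then $\theta_{hyp}\in\Theta_H(\mathbf p^{\downarrow})$.

**Theorem 1.** *For every $G$, $H$ and $\mathbf p$, every $\theta\in\Theta_H(\mathbf p)$, every seed set $\mathcal S$ and every node $t$,*
$$\mathbb P_\theta(\mathcal S\text{ reaches }t)\ \ge\ \mathbb P_{\theta_{hyp}}(\mathcal S\text{ reaches }t).$$
*Consequently,*
$$f^H_{\mathbf p^{\downarrow}}(\mathcal S)\ \le\ f^{hyp}_{\mathbf p}(\mathcal S)\ \le\ f^H_{\mathbf p}(\mathcal S).\tag{3}$$

The proof rests on a convexity property. Under $\theta_{hyp}$, the probability of reaching $t$ is jointly convex in the failure probabilities of all edges at any one node of $H$, incoming and outgoing together. Revealing that node's trait under $\theta$ changes only these failure probabilities and preserves their means. Jensen's inequality therefore applies one node at a time.

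**Corollary 1.** *If every inner edge has probability $0$ or $1$, and in particular if there are no inner edges, then $\theta_{hyp}$ is a worst-case distribution for all seed sets simultaneously. In this case $f^H_{\mathbf p}$ is monotone and submodular.*

## 4 Trait Robustness: Maximization and Price of Correlations

### 4.1 The Trait Robust Influence Maximization Problem

Given a benchmark vector $\mathbf p'\le\mathbf p$, call a set $\mathcal S$ of at most $k$ seeds *$\rho$-competitive against $\mathbf p'$* if
$$f^H_{\mathbf p}(\mathcal S)\ \ge\ \rho\max_{|\mathcal S'|\le k}f^H_{\mathbf p'}(\mathcal S').$$
For $\mathbf p'=\mathbf p$ this is ordinary approximation. Randomized algorithms are required to succeed with probability at least $2/3$.

**Theorem 2.** *For every $G$, $H$, rational $\mathbf p$, $k\ge1$ and $\epsilon\in(0,1)$, the greedy algorithm on samples from $\theta_{hyp}$ finds, with probability at least $2/3$, a set that is $(1-1/\mathrm e-\epsilon)$-competitive against $\mathbf p^{\downarrow}$. It runs in time polynomial in the input size and $1/\epsilon$.*

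The factor $1-1/\mathrm e$ is optimal for the usual reason: probabilities in $\{0,1\}$ already encode maximum coverage (Feige, 1998). Our main theorem says that the discount is optimal as well.

**Theorem 3.** *Fix rationals $p_0\in(0,1)$ and $p_0'$ with $h(p_0)<p_0'\le p_0$. Consider acyclic instances whose inner edges form a matching and all have probability $p_0$. Let $\mathbf p'$ equal $p_0'$ on the inner edges and $\mathbf p$ elsewhere. There is $\delta>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds an $n^{-\delta}$-competitive set against $\mathbf p'$ on all these instances.*

For example, $h(0.9)\approx0.6697$. If the inner edges have probability $0.9$, the greedy algorithm attains $1-1/\mathrm e-\epsilon$ of the optimum for inner probability $0.669$. Attaining even an $n^{-\delta}$ fraction of the optimum for $0.670$ is hard.

Theorem 3 discounts the same edges as Theorem 2. When $H=V$ all edges are inner, so all the auxiliary edges of a reduction are discounted too. The quadratic order of $h$ at zero is still forced.

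**Theorem 4.** *Fix $1\le r<2$ and $0<\tau\le1$. Consider acyclic instances with $H=V$. Let $p'_e=p_e^{\,r}$ if $p_e\le\tau$, and $p'_e=h(p_e)$ otherwise. There is $\delta>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds an $n^{-\delta}$-competitive set against $\mathbf p'$ on all these instances.*

Taking $r=\tau=1$ gives the hardness of maximizing $f^V_{\mathbf p}$ itself. For deterministic algorithms, $\mathrm P\ne\mathrm{NP}$ suffices in both theorems.

The same hyperbola drives the lower bound. The adversary may kill an inner edge on any set of trait pairs of area $q$. We surround the edge with $m$ candidate seeds, so that stopping seed $i$ calls for a rectangle with sides $\alpha_i$ and $q/\alpha_i$. The adversary can afford any one of these rectangles. Stopping all the seeds requires their union, whose area is at least that of a staircase under the hyperbola, and this tends to (2) as $m$ grows. For any smaller failure probability we obtain a gate that distinguishes all $m$ seeds from a single one (Lemma 3). These gates can be assembled into hard circuits.

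The gate also shows, with no complexity assumption, that no other submodular surrogate reduces the discount in (3).

**Corollary 2.** *In the setting of Theorem 3 or Theorem 4, for every $C\ge1$ there is an instance on which no subadditive function $g$ satisfies $f^H_{\mathbf p'}\le g\le Cf^H_{\mathbf p}$. In particular, $f^V_{\mathbf p}$ is not submodular in general.*

### 4.2 Price of Correlations

A decision maker might instead use a maximizer $\mathcal S_{ic}$ of $f^{ic}$, or a maximizer $\mathcal S_{corr}$ of $f^{corr}$. Either can be far from optimal under hidden traits. Take $H=V$, $k=1$ and a large integer $M$.

**Example 1** (adapted from an example that Chen et al. (2020) credit to W. Ma). A root has eight branches $\text{root}\to a_i\to b_i$, with both edges of probability $1/2$. Each $b_i$ has $M$ leaves attached with probability $1$. The root has IC influence $2M+7$ and is the IC optimum. The trait of $a_i$ can make its two edges mutually exclusive, so the trait robust influence of the root is $5$, while that of $b_i$ is $M+1$. Hence $\mathcal S_{ic}$ attains an $O(1/n)$ fraction of the optimum.

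**Example 2.** A root has $M$ branches $\text{root}\to a_i\to b_i$, with probabilities $1/2$ and $1$. Each $b_i$ has $M$ leaves attached with probability $1/2$. A separate star has $M+1$ edges of probability $1$. By (1), $\mathcal S_{corr}$ is the center of the star, with influence $M+2$. By Lemma 1, the root has influence at least $M^2/4$ in every trait model. Hence $\mathcal S_{corr}$ attains an $O(1/\sqrt n)$ fraction of the optimum.

In both examples, maximizing $f^{hyp}_{\mathbf p}$ selects an optimal seed.

## 5 Conclusions and Extensions

The greedy guarantee for correlation robust influence maximization depends on the strength of the adversary. When correlations must come from independent node traits, submodularity fails and the problem becomes polynomially hard to approximate. Discounting the inner edges to $h(p)$ restores the guarantee, and no smaller discount of those edges alone does so.

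Two questions remain open. First, when every edge is discounted, we have shown only that the exponent of $h$ at zero is optimal. A heavier discount at some probabilities might permit a lighter one at others. Second, Lemma 1 by itself defines the larger class of 1-independent distributions. The proof of Theorem 4 applies to that class unchanged, but our proof of Theorem 1 needs the traits.

## Broader Impact

This work is theoretical and reports no experiments. Its guarantees assume that different users have independent traits. They should not be relied upon where a common shock can affect many users at once.

## Supplementary Material

### A Proofs of Theorem 1, Corollary 1 and Theorem 2

Fix $\mathcal S$ and $t\notin\mathcal S$, the case $t\in\mathcal S$ being trivial. For $\mathbf q\in[0,1]^E$, let $\pi(\mathbf q)$ be the probability that $\mathcal S$ reaches $t$ along the edges $\{e:T_e>q_e\}$.

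**Lemma 2.**

*(a) For $v\in H$, $\pi$ is jointly convex in the coordinates of the edges incident to $v$, the other coordinates being fixed.*

*(b) $\pi$ is convex in each single coordinate.*

*(c) For $\mathbf c\in\{0,1\}^E$, $\pi(\mathbf 1-\mathbf c)$ is the indicator that $\mathcal S$ reaches $t$ along $\{e:c_e=1\}$.*

*Proof.* (a) Condition on all the uniform variables except $U_v$. This determines the live graph $G'$ on $V\setminus\{v\}$, which does not depend on the coordinates at $v$. It suffices to show that the conditional probability of reaching $t$ is convex. If $v\neq t$ and $\mathcal S\setminus\{v\}$ reaches $t$ in $G'$, that probability is $1$. Assume otherwise.

Let $I$ be the set of in-neighbors of $v$ that $\mathcal S\setminus\{v\}$ reaches in $G'$. Let $O$ be the set of out-neighbors of $v$ that reach $t$ in $G'$. Then $\mathcal S$ reaches $t$ exactly when both of the following hold:

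- $v\in\mathcal S$, or some edge from $I$ to $v$ is live;
- $v=t$, or some edge from $v$ to $O$ is live.

If one of these is impossible because $I$ or $O$ is empty, the probability is identically $0$. Otherwise, write $T_{iv}=a_i(1-U_v)$ and $T_{vj}=b_jU_v$, where $a_i,b_j\in(0,1]$ are fixed by the conditioning. Put
$$\Lambda_{in}(\mathbf q)=\min_{i\in I}\frac{q_{iv}}{a_i},\qquad \Lambda_{out}(\mathbf q)=\min_{j\in O}\frac{q_{vj}}{b_j},$$
except that $\Lambda_{in}=0$ if $v\in\mathcal S$ and $\Lambda_{out}=0$ if $v=t$. The two conditions say that $\Lambda_{out}<U_v<1-\Lambda_{in}$. The conditional probability is therefore
$$[\,1-\Lambda_{in}(\mathbf q)-\Lambda_{out}(\mathbf q)\,]^+ .$$
Both $\Lambda_{in}$ and $\Lambda_{out}$ are concave, so this expression is convex.

(b) For an edge with an endpoint in $H$, this follows from (a). Any other edge $e$ is live with probability $1-q_e$, independently of the rest, so $\pi$ is affine in $q_e$.

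(c) This holds because $0<T_e<1$. ∎

**Proof of Theorem 1.** Generate $\tilde{\mathbf c}\sim\theta$ as in Section 2.1. Reveal the traits of the nodes of $H$ one at a time, and then the edge states one at a time. Let $\mathcal F_l$ be the information after $l$ steps, and set
$$Q^{(l)}_e=\mathbb P(\tilde c_e=0\mid\mathcal F_l).$$
The vectors $\mathbf Q^{(l)}$ form a martingale that starts at $\mathbf 1-\mathbf p$ and ends at $\mathbf 1-\tilde{\mathbf c}$.

Since the traits are independent, revealing $\xi_v$ changes only the coordinates of edges incident to $v$. Since the edges are independent given the traits, revealing $\tilde c_e$ changes only coordinate $e$. In each case, Lemma 2(a) or (b) and the conditional Jensen inequality give
$$\mathbb E[\pi(\mathbf Q^{(l+1)})\mid\mathcal F_l]\ge\pi(\mathbf Q^{(l)}).$$
With Lemma 2(c), this yields
$$\mathbb P_\theta(\mathcal S\text{ reaches }t)=\mathbb E[\pi(\mathbf 1-\tilde{\mathbf c})]\ge\pi(\mathbf 1-\mathbf p)=\mathbb P_{\theta_{hyp}}(\mathcal S\text{ reaches }t).$$
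Summing over $t$ and taking the infimum over $\theta$ gives the right inequality in (3). The left inequality holds because $\theta_{hyp}\in\Theta_H(\mathbf p^{\downarrow})$. ∎

**Proof of Corollary 1.** Since $h(0)=0$ and $h(1)=1$, we have $\mathbf p^\downarrow=\mathbf p$, so (3) holds with equality. The function $f^{hyp}_{\mathbf p}$ is an average of the coverage functions $R(\mathbf c,\cdot)$, so it is monotone and submodular. ∎

**Proof of Theorem 2.** Draw $M=\lceil6n^3/\epsilon^2\rceil$ samples from $\theta_{hyp}$, and let $\hat f$ be the empirical influence function. By Hoeffding's inequality and a union bound, $|\hat f-f^{hyp}_{\mathbf p}|\le\epsilon/2$ on all subsets of $V$, except with probability at most $2^{n+1}\mathrm e^{-3n}\le1/5$.

The function $\hat f$ is monotone and submodular, with $\hat f(\emptyset)=0$. The greedy set $\mathcal S$ therefore attains $1-1/\mathrm e$ of its maximum over sets of at most $k$ nodes (Nemhauser et al., 1978). Let $F=\max_{|\mathcal S'|\le k}f^{hyp}_{\mathbf p}(\mathcal S')$, and note that $F\ge1$. By (3),
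$$f^H_{\mathbf p}(\mathcal S)\ge f^{hyp}_{\mathbf p}(\mathcal S)\ge(1-1/\mathrm e)F-\epsilon\ge(1-1/\mathrm e-\epsilon)F,\qquad F\ge\max_{|\mathcal S'|\le k}f^H_{\mathbf p^\downarrow}(\mathcal S').$$

Finite precision suffices. The distribution function of $T_e$ is concave, so by (2) an interval of length $\zeta\le1$ contains $T_e$ with probability at most $\zeta(1+\ln(1/\zeta))$. Hence truncating the uniform variables to $O(\log(Mn))$ bits leaves every sampled edge unchanged with probability at least $9/10$. ∎

### B The Gate

**Lemma 3.** *In the setting of Theorem 3 or Theorem 4, there is an integer $m\ge2$ with the following property. For every integer $1/\eta\ge2$, one can build in time polynomial in $1/\eta$ an instance with inputs $x_1,\dots,x_m$ and an output $y$ such that:*

*(a) under every $\theta\in\Theta_H(\mathbf p')$, the set $\{x_1,\dots,x_m\}$ reaches $y$ with probability at least $1-\eta$;*

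*(b) for each $i$, there is $\theta_i\in\Theta_H(\mathbf p)$ under which $x_i$ reaches $y$ with probability at most $\eta$.*

*The inputs have no incoming edges, and $y$ has no outgoing edges. All edges at these terminals have probability $1$ under both $\mathbf p$ and $\mathbf p'$, and $\theta_i$ uses no trait of a terminal.*

*Proof.* For Theorem 3, $p_0$ is given and we choose $m$ below. For Theorem 4, we take $m=2$ and choose a rational $p_0\in(0,1)$ below. Let $q_0=1-p_0$ and let $N$ be a large integer. For $1\le i\le m$, set
$$\alpha_i=q_0+\frac{i-1}{m-1}\,p_0,\qquad \beta_i=\frac{q_0}{\alpha_i},\qquad \lambda_i=N^{-(i-1)},\qquad \mu_i=N^{-(m-i)} .$$
The $\alpha_i$ increase from $q_0$ to $1$, and the $\beta_i$ decrease from $1$ to $q_0$.

A *cell* consists of a *middle edge* $(u,v)$ of probability $p_0$ and, for each $i$, the two paths
$$x_i\xrightarrow{\ 1\ }\bullet\xrightarrow{\ \lambda_i\ }\bullet\xrightarrow{\ 1\ }\bullet\xrightarrow{\ \alpha_i\ }u,\qquad\qquad v\xrightarrow{\ \beta_i\ }\bullet\xrightarrow{\ 1\ }\bullet\xrightarrow{\ \mu_i\ }\bullet\xrightarrow{\ 1\ }y .$$
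Each $\bullet$ is a new node, and the labels are the probabilities under $\mathbf p$. We refer to the edges by these labels. *Route* $(i,j)$ is the path from $x_i$ to $y$ that uses $\alpha_i$ and $\beta_j$. The *core* consists of the middle edge and all the $\alpha$- and $\beta$-edges.

For Theorem 3, only $u$ and $v$ belong to $H$, so the middle edge is the only inner edge of the cell. For Theorem 4, all nodes belong to $H$. In both settings, edges of probability $1$ keep that probability under $\mathbf p'$.

*Step 1: one input can be stopped.* Fix $i$, and give $u$ and $v$ uniform traits on $[0,1]$. For each $j$, let edge $\alpha_j$ be live iff $\xi_u\le\alpha_j$, and let edge $\beta_j$ be live iff $\xi_v\le\beta_j$. Let the middle edge be dead iff $\xi_u\le\alpha_i$ and $\xi_v\le\beta_i$, which has probability $\alpha_i\beta_i=q_0$. The other edges are independent. This distribution lies in $\Theta_H(\mathbf p)$.

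For $j\ge i$ we have $\beta_j\le\beta_i$, so route $(i,j)$ is never live. For $j<i$, route $(i,j)$ is live with probability at most $\lambda_i\mu_j\le N^{-m}$. Hence
$$\mathbb P(x_i\text{ reaches }y\text{ through the cell})\le mN^{-m}.\tag{4}$$

*Step 2: all inputs together cannot be stopped.* Let $\theta\in\Theta_H(\mathbf p')$. Let $\mathcal A$ be the event that edges $\alpha_j$ and $\beta_j$ are both live for some $j$. We claim that there is $\gamma>0$, independent of $N$ and $\theta$, such that
$$\mathbb P_\theta(\mathcal A\text{ holds and the middle edge is live})\ge\gamma.\tag{5}$$
By Lemma 1, the family of $\alpha$-edges is independent of the family of $\beta$-edges.

For Theorem 3, let $J$ be the least index of a live $\alpha$-edge, with $J=m+1$ if there is none. Put $\beta_{m+1}=0$. Then $\mathbb P(J\le j)\ge\alpha_j$, and so
$$\begin{aligned}\mathbb P(\mathcal A)\ \ge\ \mathbb E[\beta_J]&=\sum_{j=1}^m(\beta_j-\beta_{j+1})\,\mathbb P(J\le j)\\ &\ge\sum_{j=1}^m(\beta_j-\beta_{j+1})\,\alpha_j\ =\ q_0+q_0\sum_{j=1}^{m-1}\frac{\alpha_{j+1}-\alpha_j}{\alpha_{j+1}} .\end{aligned}$$
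The last sum is a Riemann sum for $\int_{q_0}^1dx/x$. As $m\to\infty$, the right side therefore tends to $1-h(p_0)$, which exceeds $1-p_0'$. Fix $m$ so that the right side exceeds $1-p_0'$, and let $\gamma$ be the difference. The middle edge is dead with probability $1-p_0'$, so (5) follows.

For Theorem 4, $\alpha_2=\beta_1=1$, so $\mathcal A$ fails only if edges $\alpha_1$ and $\beta_2$ are both dead. Since $h(x)\le x^2\le x^r$ on $[0,1]$, each of these edges has probability at least $h(q_0)=1-p_0\ln(\mathrm e/p_0)$ under $\mathbf p'$. If $p_0\le\tau$, the left side of (5) is thus at least
$$\gamma:=p_0^{\,r}-p_0^2\ln^2(\mathrm e/p_0).$$
As $r<2$, we can fix a small rational $p_0\le\tau$ for which $\gamma>0$.

By Lemma 1, the $\lambda$- and $\mu$-edges are independent of each other and of the core. For each $j$, edges $\lambda_j$ and $\mu_j$ are both live with probability $N^{-m+\kappa}$. Here $\kappa=1$ for Theorem 3, and $\kappa=2-r$ for Theorem 4 provided that $N\ge1/\tau$. Conditioning on the core and using (5), we obtain
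$$\mathbb P_\theta(\text{some route }(j,j)\text{ is live})\ge\gamma N^{-m+\kappa}.\tag{6}$$

*Step 3: amplification.* Fix an integer $b\ge2/\kappa$. For an integer $K$, let $N=K^b$, and take $N^m/K$ cells that share only $x_1,\dots,x_m$ and $y$.

Use the distribution of Step 1 independently in every cell. By (4), $x_i$ then reaches $y$ with probability at most $m/K$.

Now let $\theta\in\Theta_H(\mathbf p')$. The edges at the terminals are almost surely live, so the cells are independent by Lemma 1. By (6), the inputs fail to reach $y$ with probability at most $\exp(-\gamma N^\kappa/K)\le\exp(-\gamma K)$.

A choice $K=O(1/\eta)$ makes both bounds at most $\eta$. Since $m$ and $b$ are constants, the instance has size polynomial in $1/\eta$. ∎

**Proof of Corollary 2.** Take a gate, say with $n_0$ nodes, and attach $W=n_0/\eta$ leaves to $y$ by edges of probability $1$. Then $f^H_{\mathbf p}(\{x_i\})\le n_0+\eta W=2\eta W$ for each $i$, whereas $f^H_{\mathbf p'}(\{x_1,\dots,x_m\})\ge(1-\eta)W$. A subadditive $g$ as in the statement would give $1-\eta\le2Cm\eta$, which is false for small $\eta$. For the last assertion, take $r=\tau=1$ and recall that nonnegative submodular functions are subadditive. ∎

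### C Hard Circuits

We use two published results.

**Label Cover** (Arora et al., 1998; Raz, 1998; regularity as in Feige, 1998). An instance is a biregular bipartite graph with sides $A$ and $B$, alphabets $\Sigma_A$ and $\Sigma_B$, and a map $\phi_e:\Sigma_A\to\Sigma_B$ for each edge $e$. A labeling satisfies $e=(a,b)$ if $\phi_e$ sends the label of $a$ to the label of $b$. For every $\epsilon>0$, there is a polynomial-time reduction from 3SAT to instances with constant alphabets and the following properties. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than an $\epsilon$ fraction of the edges.

**Expanders** (Dinur, 2007, Section 2, after taking a constant power). For every $\epsilon>0$ there is $\Delta\ge2$ such that, for every $M$, one can build in time polynomial in $M$ a $\Delta$-regular multigraph on $M$ vertices, with loops allowed, whose random-walk matrix has all nontrivial eigenvalues in $[-\epsilon,\epsilon]$.

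An *$m$-circuit* is an acyclic graph consisting of sources, OR nodes and gate nodes. Each gate node has $m$ *slots*, each occupied by an earlier node. One node may occupy several slots.

For any set $Y$ of nodes, let $\mathrm{cl}_j(Y)$ be the smallest superset of $Y$ that contains every OR node with an in-neighbor in the set, and every gate node with at least $j$ slots occupied by members of the set.

**Lemma 4.** *Fix $m\ge2$. From a 3SAT formula of size $s$, one can build in polynomial time an $m$-circuit, a nonempty set $Z$ of its nodes, and an integer $k$ such that:*

*(a) if the formula is satisfiable, some set $Y$ of $k$ sources has $Z\subseteq\mathrm{cl}_m(Y)$;*

*(b) otherwise, every set $Y$ of at most $k$ nodes, whether sources or not, has $|Z\cap\mathrm{cl}_2(Y)|\le|Z|/s$.*

*Proof.* Let $\nu=1/(4m^2)$. Choose an integer $d$, and then $\epsilon>0$, so that
$$\binom m2\Bigl(\frac2d+d^2\epsilon\Bigr)\le\frac\nu2 .\tag{7}$$
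Take the Label Cover instance for this $\epsilon$. Write $a(e)$ for the endpoint of $e$ in $A$. The sources are the pairs $(a,\sigma)\in A\times\Sigma_A$, and $k=|A|$.

*Level 0.* For every $b\in B$ and every ordered tuple $(e_1,\dots,e_m)$ of edges at $b$, with repetitions allowed, create $2k/\nu$ copies of the following *block*.

- For each $i\le m$ and $\omega\in\Sigma_B$, an OR node $(i,\omega)$ whose in-neighbors are the sources $(a(e_i),\sigma)$ with $\phi_{e_i}(\sigma)=\omega$.
- For each $\omega\in\Sigma_B$, a gate node whose slots hold $(1,\omega),\dots,(m,\omega)$.
- One top OR node whose in-neighbors are these gate nodes.

Different blocks share only sources. Level 0 consists of the top nodes. Their number $M_0$ satisfies $k/M_0\le\nu/2$.

*Higher levels.* Given level $l$ with $M_l$ nodes, place on it a $\Delta$-regular expander with eigenvalue bound $\sqrt\nu$. For every vertex and every ordered $m$-tuple of expander edges at that vertex, with repetitions allowed, create a gate node whose slots hold the other endpoints of those edges. These $M_{l+1}=\Delta^mM_l$ gate nodes form level $l+1$.

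Let $Z$ be level $\lceil\log_2s\rceil$. The circuit has size polynomial in $s$.

(a) Let $Y$ be the sources given by a labeling that satisfies every edge. In each block, the gate node indexed by the label of $b$ lies in $\mathrm{cl}_m(Y)$. Hence level 0 lies in $\mathrm{cl}_m(Y)$, and by induction so does every level.

(b) Let $L_a=\{\sigma:(a,\sigma)\in Y\}$. Call $a$ *light* if $|L_a|\le d$. Since $\sum_a|L_a|\le|A|$, at most a $1/d$ fraction of $A$ is not light. Say that two edges $e,e'$ at the same $b$ *agree* if $\phi_e(L_{a(e)})\cap\phi_{e'}(L_{a(e')})\ne\emptyset$. Choose $b$ uniformly, and choose $e,e'$ independently and uniformly among the edges at $b$. We claim that
$$\mathbb P(e,e'\text{ agree})\le 2/d+d^2\epsilon.\tag{8}$$

To see this, label each $a$ by a uniform element of $L_a$. Label each $b$ by choosing a uniform edge $e'$ at $b$ and applying $\phi_{e'}$ to a fresh uniform element of $L_{a(e')}$. Use arbitrary labels where a list is empty. The expected fraction of satisfied edges is at least $d^{-2}$ times the probability that $e,e'$ agree and that $a(e),a(e')$ are both light. That probability is therefore at most $d^2\epsilon$. By biregularity, $a(e)$ and $a(e')$ are each uniform on $A$, and (8) follows.

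Let $\nu_l$ be the fraction of level $l$ that lies in $\mathrm{cl}_2(Y)$. At most $k$ blocks contain a non-source member of $Y$. In any other block, the top node lies in $\mathrm{cl}_2(Y)$ only if $e_i$ and $e_j$ agree for some $i\ne j$. By (7) and (8), $\nu_0\le\nu/2+k/M_0\le\nu$.

Now suppose that $\nu_l\le2^{-l}\nu$. Let $P$ be the random-walk matrix on level $l$, and let $\chi$ be the indicator of $\mathrm{cl}_2(Y)$ on that level. Two specified slots of a uniform gate node at level $l+1$ are both occupied from $\mathrm{cl}_2(Y)$ with probability
$$\|P\chi\|_2^2/M_l\le\nu_l^2+\nu\nu_l\le2\nu\nu_l .$$
At most $k$ nodes of level $l+1$ belong to $Y$, and $M_{l+1}\ge2^{l+1}M_0$. Therefore
$$\nu_{l+1}\le\binom m2\,2\nu\nu_l+\frac k{M_{l+1}}\le\frac{\nu_l}4+2^{-l-2}\nu\le2^{-l-1}\nu .$$
At level $\lceil\log_2s\rceil$, the fraction is at most $1/s$. ∎

### D Proofs of Theorems 3 and 4

Take $m$ from Lemma 3. Apply Lemma 4 to a formula of size $s>36$. Let $\Gamma$ be the number of circuit nodes, and put $\eta=1/(s\Gamma)$.

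*The network.* Each circuit node becomes a network node. Each OR node receives edges of probability $1$ from its in-neighbors. For each gate node, insert a fresh copy of the gate of Lemma 3. Identify its output with the gate node, and its input $x_i$ with the occupant of slot $i$. Call the other nodes of the copy *private*.

Let $n_0$ be the number of nodes so far. Attach $W=sn_0$ new leaves to each node of $Z$ by edges of probability $1$. For Theorem 3, $H$ consists of the endpoints of the middle edges. For Theorem 4, $H=V$. The instance is acyclic, has the form that the theorem requires, and has $n\le s^{C}$ nodes for a constant $C$. Put $\delta=1/(2C)$.

*A satisfiable formula gives a large benchmark.* Seed the set $Y$ of Lemma 4(a), and let $\theta\in\Theta_H(\mathbf p')$. The edges of a copy that touch its terminals are almost surely live, so Lemma 3(a) applies to the restriction of $\theta$ to each copy. With probability at least $1-\Gamma\eta\ge1/2$, every copy has a live path from one of its inputs to its output. On this event, induction in topological order shows that all of $\mathrm{cl}_m(Y)$ is reached. Hence
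$$\max_{|\mathcal S'|\le k}f^H_{\mathbf p'}(\mathcal S')\ge W|Z|/2.\tag{9}$$

*An upper bound for every seed set.* Given $\mathcal S$ with $|\mathcal S|\le k$, replace each private seed by its gate node and each leaf seed by its parent. This gives a set $Y$ of at most $k$ circuit nodes. Let $X=\mathrm{cl}_2(Y)$.

A gate node outside $X$ has no private seed, and at most one of its slots is occupied from $X$. Let $i$ be that slot, or $i=1$ if there is none, and use the distribution $\theta_i$ of Lemma 3(b) on its copy. Use independent edges everywhere else, and make different copies independent. Only traits of private nodes are involved, so the resulting distribution lies in $\Theta_H(\mathbf p)$.

With probability at least $1-\Gamma\eta=1-1/s$, no gate node outside $X$ has a live path through its copy from its chosen slot. We claim that on this event every reached circuit node lies in $X$. Suppose not, and let $z$ be the first reached circuit node outside $X$ in topological order. It is not a seed, so it is not a source.

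- If $z$ is an OR node, it has a reached in-neighbor. That in-neighbor lies in $X$, which forces $z\in X$.
- If $z$ is a gate node, it is reached through its copy from a slot whose occupant is reached, and hence lies in $X$. This must be the chosen slot, which the event excludes.

This proves the claim. Since $n_0\le W|Z|/s$, it follows that
$$f^H_{\mathbf p}(\mathcal S)\le n_0+W|Z\cap X|+\frac{W|Z|}s\le W|Z|\Bigl(\frac{|Z\cap X|}{|Z|}+\frac2s\Bigr).\tag{10}$$

*Deciding satisfiability.* Run the supposed algorithm and compute $X$ from its output $\mathcal S$. Accept if and only if $|\mathcal S|\le k$ and $|Z\cap X|>|Z|/s$. This takes polynomial time and does not require evaluating $f^H_{\mathbf p}$.

By Lemma 4(b), an unsatisfiable formula is never accepted. Suppose that the formula is satisfiable and that $\mathcal S$ is $n^{-\delta}$-competitive against $\mathbf p'$. Since $n^{-\delta}\ge s^{-1/2}$ and $s>36$, inequality (9) gives
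$$f^H_{\mathbf p}(\mathcal S)\ge\frac{W|Z|}{2\sqrt s}>\frac{3W|Z|}{s}.$$
By (10), the formula is accepted. A randomized algorithm therefore places 3SAT in $\mathrm{RP}$, and a deterministic one places it in $\mathrm P$. ∎
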